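# One solve with the augmented block: effective thickness and optimal weights in the fictitious domain method

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian preconditioners for the fictitious domain method solve repeatedly with a block $\mathsf{A+C^TW^{-1}C}$. We ask whether one solve with this block can be more accurate than the saddle point system it preconditions. We consider uniform grids of size $h$ in a square or cube, smooth data, a smooth closed interface, and a multiplier mesh of size $H$ with $c_0h\le H\le h^{1/2}$.

For the Poisson problem with $\mathcal Q_1$ elements the answer is yes. Suppose that the interface has nonvanishing Gaussian curvature and that $H\ge h^s$ with $s<2/3$. Away from the interface, the saddle point solution is then exactly first order accurate unless the multiplier vanishes, and we compute its leading error. One solve with an explicit positive diagonal weight has error $O(h^2|\log h|)$ there in three dimensions and $O(h^{3/2})$ in two, where the exponent is sharp. A calibrated diagonal weight, not necessarily positive, gives $O(h^2|\log h|)$ for every smooth interface, also at a fixed mesh ratio.

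For the Stokes problem with Taylor–Hood elements, an analytic interface and $h/H\to0$, no weight $h\varepsilon$ with a fixed positive semidefinite $\varepsilon$ removes the first order error for all data. In this case we also determine which of the infinitely many exact pressures the method converges to.

**Keywords:** Fictitious domain method; Augmented Lagrangian; Schur complement; Error expansion; Non-matching meshes.

## 1 Introduction

Many methods impose a Dirichlet condition on an interface that the mesh does not follow. Cut finite elements [9] reach optimal order by changing the stiffness matrix near the interface. The fictitious domain (FD) method with a boundary Lagrange multiplier [13] leaves that matrix untouched, and converges slowly because the solution has a kink inside the cut cells. For the Poisson problem it is the case $\mathsf W=0$ of

$$
\begin{bmatrix}\mathsf A&\mathsf{C^T}\\ \mathsf C&-\mathsf W\end{bmatrix}\begin{bmatrix}\mathsf u\\ \lambda\end{bmatrix}=\begin{bmatrix}\mathsf f\\ \mathsf g\end{bmatrix}.\tag{1}
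$$

Benzi, Feder, Heltai and Mugnaioni [4, 5] precondition the FD system by a block triangular matrix with leading block $\mathsf A+\gamma\mathsf{C^TW^{-1}C}$, choosing $\gamma$ and $\mathsf W$ for their effect on the spectrum. We absorb $\gamma$ into $\mathsf W$. One application of their ideal preconditioner to $(\mathsf f,\mathsf g)$ then returns, as its first component, the solution of

$$
(\mathsf{A+C^TW^{-1}C})\,\mathsf u=\mathsf{f+C^TW^{-1}g}.\tag{2}
$$

This is (1) with the multiplier eliminated, and it is normally viewed as a penalty approximation of the FD solution. Our question is whether some weight makes (2) converge to the exact solution at a *higher* order than the FD solution does.

When the interface force is prescribed, the loss of accuracy is known to be confined to the vicinity of the interface [16], and this result is invoked for the FD method in [4]. When the force is an unknown, computations with immersed boundary methods show that bodies acquire a grid-dependent effective size [8], which can be compensated empirically by retracting the markers [7]. Peaceman's equivalent well radius [20] is an older instance of this idea.

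Two works are closest to ours. Hester, Vasil and Burns [17] use matched asymptotics to compute and cancel a displacement length in the continuous volume penalty method. Beckers, Bae and Goza [3] use Taylor expansions to correct both the field equation and the constraint of an immersed boundary scheme. See also [10] for recent work on the accuracy of FD methods. We are not aware of a formula for the leading error of the finite element FD method, or of a proof that the weight alone can raise its order.

Our results come from comparing the Schur complement $\mathsf{CA^{-1}C^T}$ with the single layer operator. They hold on uniform grids, for smooth data, under the mesh condition (3) below.

- For the Poisson problem, the difference acts to leading order as multiplication by $h\kappa(n)$, where $\kappa>0$ is an explicit function of the normal. On an analytic interface, as $h/H\to0$, the FD method therefore solves the problem with Dirichlet datum $g-h\kappa\lambda$, and this error reaches the whole domain (Theorem 1).
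- The weight $h\kappa$ cancels this term. If the curvature does not vanish and $H\ge h^s$ with $s<2/3$, the interior error of (2) is $O(h^2|\log h|)$ for $d=3$ and $O(h^{3/2})$ for $d=2$ (Corollary 1). The latter rate is attained (Proposition 2).
- A weight calibrated by one extra Poisson solve gives interior error $O(h^2|\log h|)$ in (1), with no curvature assumption and with $H/h$ allowed to stay fixed (Theorem 2).
- For Taylor–Hood elements, $\kappa$ becomes a tensor whose normal component is *negative*. For analytic interfaces and $h/H\to0$, this rules out cancellation by a fixed positive weight $h\varepsilon$, and it determines the limit of the discrete pressure (Theorem 3).

Section 2 fixes the setting. Section 3 studies the Schur complement, and Section 4 derives the error estimates. Section 5 treats the Stokes problem, and Section 6 lists what remains open. The analysis of the discrete Green's function is in Appendix A.

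## 2 Poisson problem and notation

Let $\Omega=(0,1)^d$, $d=2,3$, and let $\omega\Subset\Omega$ have a connected $C^\infty$ boundary $\Gamma$ with outer normal $n$. We write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ pairings on $\Omega$ and $\Gamma$, and $\|\cdot\|_s$ for the norm of $H^s(\Gamma)$. Given $f\in C^\infty(\overline\Omega)$ and $g\in C^\infty(\Gamma)$, let $u\in H^1_0(\Omega)$ and $\lambda$ solve

$$
(\nabla u,\nabla v)+\langle\lambda,v\rangle=(f,v)\quad\forall v\in H_0^1(\Omega),\qquad u=g\ \text{ on }\Gamma .
$$

By elliptic regularity, $\lambda$ is smooth.

For a function $v$ on $\Gamma$, let $\mathcal H[v]$ be its harmonic extension to $\Omega\setminus\Gamma$ that vanishes on $\partial\Omega$. Then $\mathcal H[v](x)=\langle v,\zeta_x\rangle$, where the Poisson kernel $\zeta_x$ is smooth and positive. Throughout, $\Omega_0$ is a compact subset of $\Omega\setminus\Gamma$. The family $\{\zeta_x\}_{x\in\Omega_0}$ is compact in $C^\infty(\Gamma)$.

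Some results need one of two geometric conditions.

- **(G1)** The set of points where $n$ is parallel to a nonzero integer vector has zero surface measure.
- **(G2)** The curvature of $\Gamma$ (Gaussian, if $d=3$) vanishes nowhere.

Condition (G1) follows from (G2). It also holds for every real analytic $\Gamma$.

### 2.1 Discretization and mesh assumptions

Let $V_h\subset H^1_0(\Omega)$ be the $\mathcal Q_1$ space on the uniform grid of size $h=1/N$. Let $\Lambda_H$ be the continuous $\mathcal Q_1$ space on a quasi-uniform, shape-regular mesh of size $H$ mapped exactly onto $\Gamma$. Its nodal basis $\{\psi_\alpha\}$ is a nonnegative partition of unity. In (1), $\mathsf A$ is the stiffness matrix and $\mathsf C$ represents $\langle\cdot,\cdot\rangle$ on $\Lambda_H\times V_h$. All integrals are exact.

We assume that $h$ is small and that

$$
c_0h\le H\le h^{1/2},\tag{3}
$$

where $c_0\ge1$ is a sufficiently large constant. We put $\ell=|\log h|$. Constants are independent of $h$ and $H$, but may depend on $\Gamma$, $\Omega_0$, the mesh regularity and the fixed functions involved.

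The $L^2$ projection $P$ onto $\Lambda_H$ satisfies the standard estimates

$$
\|\zeta-P\zeta\|_s\le CH^{2-s}\|\zeta\|_2\quad(s=-\tfrac12,0,1),\qquad H\|\mu\|_1+\|\mu\|_0\le C\|\mu\|_0\le C'H^{-1/2}\|\mu\|_{-1/2}\tag{4}
$$

for $\zeta\in H^2(\Gamma)$ and $\mu\in\Lambda_H$.

A *weight* is a function $w\in L^\infty(\Gamma)$. It defines the diagonal matrix

$$
\mathsf W=\operatorname{diag}\Big(\int_\Gamma w\psi_\alpha\Big),
$$

whose bilinear form on $\Lambda_H$ we call $W$. We denote the solution of (1) by $(u_h,\lambda_H)$. The identity

$$
W(\mu,\nu)-\langle w\mu,\nu\rangle=\frac12\sum_{\alpha,\beta}(\mu_\alpha-\mu_\beta)(\nu_\alpha-\nu_\beta)\int_\Gamma w\psi_\alpha\psi_\beta
$$

gives

$$
|W(\mu,\nu)-\langle w\mu,\nu\rangle|\le C\|w\|_{L^\infty}H^2\|\mu\|_1\|\nu\|_1 .\tag{5}
$$

### 2.2 The effective thickness

Let $\phi$ be the $\mathcal Q_1$ hat function of the unit grid, so that $\hat\phi(\xi)=\prod_i\sin^2(\xi_i/2)/(\xi_i/2)^2$. The stiffness stencil has symbol

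$$
\sigma(\xi)=\sum_{j\in\mathbb Z^d}|\xi+2\pi j|^2\hat\phi(\xi+2\pi j)^2=\sum_{i}4\sin^2\frac{\xi_i}2\prod_{l\ne i}\Big(1-\frac23\sin^2\frac{\xi_l}2\Big).
$$

For a unit vector $n$ we define the *effective thickness*

$$
\kappa(n)=\frac1{2\pi}\int_{\mathbb R}\Big(\frac1{t^2}-\frac{\hat\phi(tn)^2}{\sigma(tn)}\Big)\,dt .\tag{6}
$$

The integrand is an energy-norm analogue of the error kernel of Blu and Unser [6]. It is bounded, lies between $0$ and $t^{-2}$, and is not identically zero. Hence $\kappa>0$. Folding the integral onto one period gives, for example,

$$
\kappa(e_1)=\frac16,\qquad \kappa\Big(\frac{e_1+e_2}{\sqrt2}\Big)=\frac{59+10\sqrt3}{420\sqrt2}\approx0.1285 .
$$

On $\Gamma$ we abbreviate $\kappa(n(x))$ to $\kappa$.

**Remark 1 (Sparsity).** For $w=h\kappa$ the matrix in (2) is symmetric positive definite. Each of the $O(H^{1-d})$ functions $\psi_\alpha$ meets $O((H/h)^{d-1})$ background basis functions. Under (3), the augmentation therefore adds $O((H/h^2)^{d-1})=O(h^{-d})$ nonzero entries.

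## 3 Asymptotic analysis of the Schur complement

Let $G$ be the Dirichlet Green's function of $\Omega$. Define $G_h(\cdot,y)\in V_h$ by $(\nabla G_h(\cdot,y),\nabla v)=v(y)$ for all $v\in V_h$. Both kernels are symmetric. Let $S$ and $S_h$ be the integral operators on $\Gamma$ with these kernels, and set

$$
D=S-S_h .
$$

The form $\langle S\cdot,\cdot\rangle$ is bounded and coercive on $H^{-1/2}(\Gamma)$. The Galerkin matrix of $S_h$ on $\Lambda_H$ is $\mathsf{CA^{-1}C^T}$.

Size estimates for $G-G_h$ are classical [21]. We also need its structure, which is given by the next lemma, proved in Appendix A. Put

$$
b(r)=r^{-d}\min(1,r)^{3/2},\qquad \varpi_j=\prod_{i=1}^d(1+|j_i|)^{-1}.
$$

Note that $\sum_{j\neq0}\varpi_j|j|^{-a}<\infty$ for every $a>0$.

**Lemma 1.** *There is a function $k(x,z)$, $\mathbb Z^d$-periodic in $x$, and continuous and locally Lipschitz in $z$ on $\{z\ne0\}$, with the following properties.*

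(a) $|k(x,z)|+|z|\,|\nabla_zk(x,z)|\le Cb(|z|)$.

(b) *Uniformly for $x\in\overline\Omega$ and $y$ in a compact subset of $\Omega$,*

$$
(G-G_h)(x,y)=\frac{h^{2-d}}2\Big[k\Big(\frac xh,\frac{y-x}h\Big)+k\Big(\frac yh,\frac{x-y}h\Big)\Big]+O(h^2).
$$

(c) *The function $\tilde\kappa(x,n)=\int_{n^\perp}k(x,z)\,dz$ is continuous. Its Fourier coefficients $\kappa_j(n)$ with respect to $x$ satisfy $\|\kappa_j\|_{W^{1,\infty}}\le C\varpi_j$. Moreover $\kappa_0=\kappa$, and $\kappa_j(\pm j/|j|)<0$ for $j\ne0$.*

In particular, $|G-G_h|\le Ch^{2-d}b(|x-y|/h)$. For $x\in\Gamma\cup\Omega_0$, integration in $y$ gives

$$
\int_\Omega|G-G_h|\le Ch^2\ell,\qquad\int_\Gamma|G-G_h|\le Ch,\qquad\int_\Gamma|x-y|\,|G-G_h|\le Ch^2\ell .\tag{7}
$$

By Schur's test, $D$ has norm $O(h)$ on $L^2(\Gamma)$. We first show that it is close to an oscillating multiplication operator.

**Lemma 2.** *For $\mu,\nu\in H^1(\Gamma)$,*

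$$
\Big|\langle D\mu,\nu\rangle-h\int_\Gamma\tilde\kappa\Big(\frac xh,n(x)\Big)\mu\nu\Big|\le Ch^2\ell\,\|\mu\|_1\|\nu\|_1 .
$$

*Proof.* Let $K_h$ be the operator on $\Gamma$ with kernel $h^{2-d}k(x/h,(y-x)/h)$. This kernel also obeys (7), and $D=\frac12(K_h+K_h^*)+O(h^2)$ on $L^2(\Gamma)$.

We use the pointwise inequality $|\mu(x)-\mu(y)|\le|x-y|(M(x)+M(y))$, valid almost everywhere for some $M$ with $\|M\|_0\le C\|\mu\|_1$ [15]. With Schur's test it gives

$$
\|K_h\mu-\mu K_h1\|_0\le Ch^2\ell\|\mu\|_1 .
$$

It remains to prove that $K_h1(x)=h\tilde\kappa(x/h,n(x))+O(h^2\ell)$.

Near $x$, write $\Gamma$ as the graph $y=x+z+q(z)n(x)$ over $\{z\in n(x)^\perp:|z|<r_0\}$. Here $q=O(|z|^2)$, and the surface element is $1+O(|z|^2)$. The rest of $\Gamma$ and the rest of the tangent plane each contribute $O(h^2)$. By Lemma 1(a), replacing the graph by the plane changes the integral by at most

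$$
Ch^{2-d}\int_{|z|<r_0}|z|\,b(|z|/h)\,dz\le Ch^2\ell .
$$

The integral over the whole plane is $h\tilde\kappa(x/h,n(x))$. ∎

We now average out the oscillation, as in the homogenization of boundary data [2]. Set

$$
r_2=h^{3/2},\qquad r_3=h^2\ell .
$$

**Lemma 3.** *Let $\zeta,\zeta'$ be smooth. Under (G1), $\langle(D-h\kappa)\zeta,\zeta'\rangle=o(h)$. Under (G2) and (3),*

$$
|\langle(D-h\kappa)\zeta,\zeta'\rangle|\le Cr_d,\qquad|\langle(D-h\kappa)\zeta,\mu\rangle|\le Ch\ell\,(h/H)^{(d-1)/2}\|\mu\|_0\quad\forall\mu\in\Lambda_H .\tag{8}
$$

*Proof.* The Fejér means of $\tilde\kappa$ converge uniformly. By Lemma 2, it therefore suffices to estimate

$$
I_j(F)=\int_\Gamma Fe^{2\pi ij\cdot x/h},\qquad j\ne0,
$$

with $F=\kappa_j(n)\zeta\zeta'$ or $F=\kappa_j(n)\zeta\mu$. The remainder in Lemma 2 is admissible in each case, by (4).

Let $T=2\pi|j|/h$, and let $\tau$ be the tangential part of $j/|j|$. The operator $(iT|\tau|^2)^{-1}\tau\cdot\nabla_\Gamma$ reproduces the exponential. Cutting off smoothly between $|\tau|=r$ and $|\tau|=2r$ and integrating by parts, we obtain for $0<r\le1$

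$$
|I_j(F)|\le\int_{|\tau|<2r}|F|+\frac CT\int_{|\tau|>r}\Big(\frac{|\nabla_\Gamma F|}{|\tau|}+\frac{|F|}{|\tau|^2}\Big).\tag{9}
$$

Under (G1), letting $h\to0$ and then $r\to0$ shows that $I_j(F)\to0$ for fixed $j$ and $F$. This proves the first claim.

Under (G2) the Gauss map is a local diffeomorphism, so $\{|\tau|<r\}$ has measure $O(r^{d-1})$. For $F=\kappa_j\zeta\zeta'$ take $r=T^{-1/2}$. Then $|I_j|\le C\varpi_jT^{-1/2}$ if $d=2$, and $|I_j|\le C\varpi_jT^{-1}\log T$ if $d=3$. Summing over $j$ proves the first bound in (8).

For $F=\kappa_j\zeta\mu$ take $r=(h/H)|j|^{-1/2}$. The Cauchy–Schwarz inequality and (4) give

$$
|I_j|\le C\varpi_j\,r^{(d-1)/2}\Big(1+\frac{\log^{1/2}(2/r)}{THr}+\frac1{Tr^2}\Big)\|\mu\|_0 .
$$

Since $THr=2\pi|j|^{1/2}$ and $Tr^2=2\pi h/H^2\ge1$, the bracket is at most $C\ell$. Summing over $j$ proves the second bound. ∎

## 4 Error analysis

The next result reduces the error to the mismatch between $w$ and $D$. For smooth $\zeta$, put

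$$
\delta(\zeta)=\sup_{0\neq\mu\in\Lambda_H}\frac{\langle(D-w)\zeta,\mu\rangle}{\|\mu\|_{-1/2}},\qquad\eta=hH^{1/2}\ell .
$$

**Proposition 1.** *Let $\|w\|_{L^\infty}\le C_wh$, and let (3) hold with $c_0$ large enough in terms of $C_w$. Then (1) is uniquely solvable, and*

$$
\|\lambda_H-P\lambda\|_{-1/2}\le C(\delta(\lambda)+\eta).\tag{10}
$$

*Moreover, for $x\in\Omega_0$,*

$$
\big|u_h(x)-u(x)-\langle(w-D)\lambda,\zeta_x\rangle\big|\le C\big(h^2\ell+\delta(\lambda)^2+\delta(\zeta_x)^2\big).\tag{11}
$$

*Proof.* Define $R(\mu,\nu)=\langle D\mu,\nu\rangle-W(\mu,\nu)$ on $\Lambda_H$. By (4), (5) and (7),

$$
|R(\mu,\nu)|\le Ch\|\mu\|_0\|\nu\|_0\le C\frac hH\|\mu\|_{-1/2}\|\nu\|_{-1/2}.
$$

The matrix $\mathsf{CA^{-1}C^T+W}$ represents the form $\langle S\cdot,\cdot\rangle-R$, which is therefore coercive for large $c_0$. This proves solvability.

Let $u_f$ solve the Poisson problem in $\Omega$ without interface, let $u_{f,h}$ be its Ritz projection, and put $e_f=u_{f,h}-u_f$. By (7), $|e_f|\le Ch^2\ell$ on $\Gamma\cup\Omega_0$. Subtracting $S\lambda=u_f-g$ from the discrete Schur complement equation gives

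$$
\langle S(\lambda_H-\lambda),\mu\rangle=R(\lambda_H,\mu)+\langle e_f,\mu\rangle\qquad\forall\mu\in\Lambda_H .\tag{12}
$$

For smooth $\zeta$, (4) and (5) yield $R(P\zeta,\mu)=\langle(D-w)\zeta,\mu\rangle+O(hH^2\|\mu\|_1)$. Using (3), we deduce

$$
|R(P\zeta,\mu)|\le C(\delta(\zeta)+\eta)\|\mu\|_{-1/2},\qquad R(P\lambda,P\zeta)=\langle(D-w)\lambda,\zeta\rangle+O(h^2).\tag{13}
$$

By (12), the function $\theta=\lambda_H-P\lambda$ satisfies

$$
\langle S\theta,\mu\rangle-R(\theta,\mu)=\langle S(\lambda-P\lambda)+e_f,\mu\rangle+R(P\lambda,\mu).\tag{14}
$$

Take $\mu=\theta$. Since $H^{5/2}+h^2\ell H^{-1/2}\le C\eta$, we obtain (10). We always have $\delta(\zeta)\le ChH^{-1/2}$, so (4) also gives $\|\lambda_H\|_0\le C$.

For $x\in\Omega_0$ we have $G(x,\cdot)=S\zeta_x$ on $\Gamma$. Therefore

$$
u_h(x)-u(x)=e_f(x)+\langle(G-G_h)(x,\cdot),\lambda_H\rangle-\langle S(\lambda_H-\lambda),\zeta_x\rangle .
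$$

The first two terms are $O(h^2\ell)$. By (12), the last pairing equals

$$
\langle S(\lambda_H-\lambda),\zeta_x-P\zeta_x\rangle+R(\theta,P\zeta_x)+R(P\lambda,P\zeta_x)+\langle e_f,P\zeta_x\rangle .
$$

Here the first two terms are bounded by $C(\delta(\lambda)+\eta)(\delta(\zeta_x)+\eta)$, and the fourth is $O(h^2\ell)$. Since $\eta^2\le Ch^2$, (11) follows from (13). ∎

### 4.1 The explicit weight

**Theorem 1.** *Let $w=h\varepsilon$, where $\varepsilon$ is a fixed Lipschitz function on $\Gamma$, and assume (3). Write*

$$
u_h=u+h\,\mathcal H[(\varepsilon-\kappa)\lambda]+\mathcal R_h .
$$

*Under (G1), $\|\mathcal R_h\|_{L^\infty(\Omega_0)}\le o(h)+Ch^2/H$. Under (G2),*

$$
\|\mathcal R_h\|_{L^\infty(\Omega_0)}\le C\big(r_d+h\ell^2(h/H)^d\big).
$$

*Proof.* We have

$$
\langle(w-D)\lambda,\zeta_x\rangle=h\mathcal H[(\varepsilon-\kappa)\lambda](x)-\langle(D-h\kappa)\lambda,\zeta_x\rangle .
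$$

Lemma 3 estimates the last term, uniformly for $x\in\Omega_0$. Under (G1), insert $\delta^2\le Ch^2/H$ in (11). Under (G2), note that $(\kappa-\varepsilon)\zeta$ is Lipschitz and so belongs to $H^{1/2}(\Gamma)$. Then (8) and (4) give

$$
\delta(\zeta)^2\le C\big(h^2+h\ell^2(h/H)^d\big),\tag{15}
$$

and (11) applies again. ∎

**Corollary 1.** *In the setting of Theorem 1 the following hold.*

(i) *Assume (G1) and $(\varepsilon-\kappa)\lambda\not\equiv0$. For every closed ball $\Omega_0\subset\Omega\setminus\Gamma$, there are $c,C>0$ such that*

$$
ch\le\|u_h-u\|_{L^\infty(\Omega_0)}\le Ch
$$

*once $h$ and $h/H$ are small enough. This applies to the FD method ($\varepsilon=0$) whenever $\lambda\not\equiv0$.*

(ii) *Assume (G2) and $h^s\le H\le h^{1/2}$ with a fixed $s<2/3$. For $w=h\kappa$, the solution of (2) satisfies*

$$
\|u_h-u\|_{L^\infty(\Omega_0)}\le\begin{cases}Ch^{3/2},&d=2,\\ Ch^2|\log h|,&d=3.\end{cases}
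$$

*Proof.* Both components of $\Omega\setminus\Gamma$ have all of $\Gamma$ in their boundary. A harmonic function that vanishes on a ball vanishes on the whole component, so $\mathcal H[(\varepsilon-\kappa)\lambda]$ cannot vanish identically on $\Omega_0$. This gives (i). In (ii) the first order term is zero, and $h\ell^2(h/H)^d=o(r_d)$. ∎

The two-dimensional rate reflects the oscillation of the lattice. No fixed $\varepsilon$ improves it.

**Proposition 2.** *Let $d=2$, and let $\Gamma$ be the circle with centre $(c_1,c_2)$ and radius $a$, where $c_1,c_2,a$ are algebraically independent over $\mathbb Q$. Let $\lambda\not\equiv0$, and take $H$ as in Corollary 1(ii). For every fixed Lipschitz $\varepsilon$ and every $x\in\Omega\setminus\Gamma$,*

$$
\limsup_{h\to0}h^{-3/2}|u_h(x)-u(x)|>0 .
$$

*Proof.* Put $F_j=\kappa_j(n)\lambda\zeta_x$. By (11), (15) and Lemma 2,

$$
\mathcal R_h(x)=-h\sum_{j\ne0}I_j(F_j)+o(h^{3/2}).
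$$

The stationary points of the $j$-th phase are $y_j^\pm=c\pm aj/|j|$. The stationary phase formula applies to the Lipschitz amplitude $F_j$. Indeed, after subtracting a smooth function with the same values at $y_j^\pm$, the amplitude is $O(|\tau|)$, and (9) bounds its integral by $CT^{-1}\log T$.

The bound $|I_j|\le C\varpi_jT^{-1/2}$ lets us sum over $j$. We find $\mathcal R_h(x)=-h^{3/2}(A_N+o(1))$, where

$$
A_N=\sum_{j\neq0}\sum_\pm(a/|j|)^{1/2}e^{\mp i\pi/4}F_j(y_j^\pm)\,e^{2\pi iN(j\cdot c\pm a|j|)}
$$

converges absolutely. Algebraic independence makes the frequencies $j\cdot c\pm a|j|$ distinct modulo $1$. The mean of $|A_N|^2$ over $N$ is therefore the sum of the squared moduli of the coefficients.

This sum is positive, because $\kappa_j(\pm j/|j|)\ne0$, $\zeta_x>0$, and the points $y_j^\pm$ are dense in $\Gamma$. So $A_N$ is bounded and does not tend to zero. The claim follows whether or not the first order term vanishes at $x$. ∎

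### 4.2 A calibrated weight

A weight that depends on the position of the grid can also cancel the oscillation. Choose $\Phi\in C^\infty(\overline\omega)$ with $\Phi=0$ and $\beta:=-\partial_n\Phi>0$ on $\Gamma$, for instance a level set function. Extend it by zero, and let $\Phi_h\in V_h$ be its Ritz projection. Computing $\Phi_h$ takes one load vector integrated over $\omega$ and one solve with $\mathsf A$. It does not involve $f$ or $g$.

**Theorem 2.** *Let $w=\Phi_h/\beta$ on $\Gamma$, and assume (3). Neither (G1) nor (G2) is required. Then (1) is uniquely solvable, and for $d=2,3$*

$$
\|u_h-u\|_{L^\infty(\Omega_0)}\le Ch^2|\log h|,\qquad\|\lambda_H-\lambda\|_0\le Ch|\log h| .
$$

*Proof.* Green's formula gives $(\nabla\Phi,\nabla v)=-\int_\omega v\Delta\Phi-\langle\beta,v\rangle$. By the first bound in (7), on $\Gamma$ we have

$$
\Phi_h=\Phi_h-\Phi=D\beta+O(h^2\ell).
$$

Hence $\|w\|_{L^\infty}\le Ch$. For smooth $\zeta$ and $x\in\Gamma$, the third bound in (7) gives

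$$
(D-w)\zeta(x)=\int_\Gamma(G-G_h)(x,y)\,\beta(y)\Big[\frac\zeta\beta(y)-\frac\zeta\beta(x)\Big]dy+O(h^2\ell)=O(h^2\ell).
$$

Thus $\delta(\zeta)\le Ch^2\ell H^{-1/2}\le C\eta$. Both estimates follow from Proposition 1 and (4). ∎

We do not claim that this weight is positive, so it is to be used in the form (1).

## 5 Stokes problem

### 5.1 Formulation and discretization

In this section $u,\lambda,f,g$ are vector-valued, and the smooth data satisfy $\langle g,n\rangle=0$. On $X=[H^1_0(\Omega)]^d\times L^2(\Omega)/\mathbb R$, with norm $\|\cdot\|_X$, define

$$
\mathcal B((u,p),(v,q))=(\nabla u,\nabla v)-(\operatorname{div}v,p)-(\operatorname{div}u,q).
$$

The problem is

$$
\mathcal B((u,p),(v,q))+\langle\lambda,v\rangle=(f,v)\quad\forall(v,q)\in X,\qquad u=g\ \text{ on }\Gamma .
$$

Its solutions form a family

$$
(u,\ p+c\,\mathbf 1_\omega,\ \lambda+c\,n),\qquad c\in\mathbb R,\tag{16}
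$$

with smooth $\lambda$. In particular, the continuous inf-sup condition for the multiplier stated in [4, Section 3] holds only modulo $n$.

We use the Taylor–Hood $\mathcal Q_2$–$\mathcal Q_1$ space $X_h$, the multiplier space $[\Lambda_H]^d$, and the constraint $\langle u_h-g,\mu\rangle=W(\lambda_H,\mu)$. The weight is $w=h\varepsilon$, where $\varepsilon$ is a fixed bounded field of symmetric matrices. Then $\mathsf W$ is block diagonal, and (5) still holds. For $\varepsilon=0$ this is the three-by-three system of [4], without Grad-Div stabilization.

We rely on three known facts.

- The Taylor–Hood pair is uniformly inf-sup stable on these grids [22]. Hence the $\mathcal B$-projection $\Pi_h$ onto $X_h$ is quasi-optimal in $X$.
- On a square or cube, an $L^2$ force gives a Stokes solution in $H^2\times H^1$ [12, 18].
- The traces on $\Gamma$ of solenoidal $H^1_0$ fields are exactly the $H^{1/2}$ fields with zero flux [14].

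Let $U_\mu\in X$ be the Stokes solution in $\Omega$ with force $\mu\delta_\Gamma$. Let $S\mu$ and $S_h\mu$ be the velocity traces of $U_\mu$ and $\Pi_hU_\mu$, and set $D=S-S_h$. Then $Sn=0$. By the third fact, $S$ is $H^{-1/2}$-coercive on $\{\langle\mu,n\rangle=0\}$. Galerkin orthogonality gives

$$
\langle D\mu,\nu\rangle=\mathcal B\big((1-\Pi_h)U_\mu,(1-\Pi_h)U_\nu\big).\tag{17}
$$

For a smooth volume force $\varphi$, let $u_\varphi$ be the velocity without interface, and let $e_\varphi=u_{\varphi,h}-u_\varphi$ be its discretization error. This error is $O(h)$ in $H^1(\Omega)$ and $O(h^2)$ in $L^2(\Omega)$, hence $O(h^{3/2})$ in $L^2(\Gamma)$.

Let $\zeta_\varphi$ be the smooth solution of $S\zeta_\varphi=u_\varphi|_\Gamma$ that is orthogonal to $n$. For $v\in[L^2(\Gamma)]^d$ with zero flux, the Stokes extension $\mathcal H[v]\in[L^2(\Omega)]^d$ is defined by transposition: $(\mathcal H[v],\varphi)=\langle v,\zeta_\varphi\rangle$.

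### 5.2 The effective tensor

Let $\xi\notin2\pi\mathbb Z^d$ and $a\in\mathbb C^d$. On the unit grid of $\mathbb R^d$, consider the Taylor–Hood equations with force $ae^{i\xi\cdot x}$, for a pair $(v,q)$ such that $e^{-i\xi\cdot x}(v,q)$ is $\mathbb Z^d$-periodic. This is a square system with $d\,2^d+1$ unknowns, depending smoothly on $\xi$.

The system is nonsingular. For zero force, the energy identity gives $v=0$. Testing with $e_i\,\partial_iq$ times the periodic quadratic bubble in $x_i$ then gives $\partial_iq=0$ for each $i$, so $q=0$.

Expand $v=\sum_js_j(\xi)a\,e^{i(\xi+2\pi j)\cdot x}$, and define

$$
m_j(\xi)=\delta_{j0}\frac{|\xi|^2I-\xi\xi^T}{|\xi|^4}-s_j(\xi),\qquad\mathcal K(n)=\frac1{2\pi}\int_{\mathbb R}m_0(tn)\,dt .\tag{18}
$$

**Lemma 4.** *The matrix $\mathcal K(n)$ is real, symmetric and bounded in $n$, and $n\cdot\mathcal K(n)n<0$ for every unit vector $n$. The operator $D$ has norm $O(h)$ on $[L^2(\Gamma)]^d$. Under (G1), for smooth $\mu$ and $\nu$,*

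$$
h^{-1}\langle D\mu,\nu\rangle\to\langle\mathcal K(n)\mu,\nu\rangle .
$$

*Proof.* **Step 1: the periodic error.** The Taylor–Hood pair is also stable on $\mathbb R^d/\mathbb Z^d$, since its velocity space is larger and its pressure space is smaller than on $\Omega$. For a periodic force $F$, let $U^\#F$ be the solution for $F$ minus its mean, and put $ZF=(1-\Pi_h^\#)U^\#F$. We use representatives with mean zero. Splitting $F$ at frequency $1/h$ and using quasi-optimality, we get

$$
\|ZF\|_X^2\le C\sum_{0\ne\xi\in2\pi\mathbb Z^d}\min(h,|\xi|^{-1})^2\,|\hat F(\xi)|^2 .\tag{19}
$$

If $F=ae^{i\xi\cdot x}$ and $h\xi\notin2\pi\mathbb Z^d$, scaling shows that the velocity of $ZF$ is

$$
h^2\sum_jm_j(h\xi)a\,e^{i(\xi+2\pi j/h)\cdot x}.\tag{20}
$$

For $F=\mu\delta_\Gamma$, every $\xi_0\in2\pi\mathbb Z^d$ and every $L\ge1$, we have

$$
\sum_{|\xi-\xi_0|\le L}|\hat F(\xi)|^2\le CL\|\mu\|_0^2 .\tag{21}
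$$

After modulation, this is dual to the trace bound $\|v\|_0^2\le CL\|v\|^2_{L^2(\Omega)}$ for trigonometric polynomials with frequencies at most $L$. Dyadic summation in (19) gives $\|Z(\mu\delta_\Gamma)\|_X^2\le Ch\|\mu\|_0^2$.

**Step 2: the tensor.** We have $a^*s_0a=\int_{[0,1]^d}|\nabla v|^2$, so $m_0$ is Hermitian. Also $m_0(-\xi)=\overline{m_0(\xi)}$. For the plane wave in (20), $h^2a^*m_0(h\xi)a=\mathcal B(ZF,\overline{ZF})$. Thus (19) gives $|m_0(\xi)|\le C\min(1,|\xi|^{-2})$, first on $2\pi(\mathbb Q^d\setminus\mathbb Z^d)$ and then by continuity. Hence $\mathcal K$ is bounded, real and symmetric.

Now take $\xi=tn$ and $a=n$. The first term of $m_0$ annihilates $n$, so

$$
n\cdot m_0(tn)n=-\int_{[0,1]^d}|\nabla v|^2 .
$$

Choose $i$ with $n_i\ne0$, and test the cell problem with

$$
z(x)=e_i\,(1-3|x_i|)\prod_{l=1}^d(1-|x_l|)_+ .
$$

This field has zero mean in $x_i$ on each cell, while $\partial_iq$ does not depend on $x_i$ there. So $\int q\operatorname{div}z=0$, and

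$$
\int\nabla v:\nabla z=n_i\int z_ie^{itn\cdot x}.
$$

The right-hand side is a product of entire functions of $t$, none identically zero. Hence $v\neq0$ for almost every $t$, and $n\cdot\mathcal K(n)n<0$.

**Step 3: passage to $\Omega$.** Let $\|\mu\|_0=1$, and abbreviate $U^\#=U^\#(\mu\delta_\Gamma)$ and $Z=Z(\mu\delta_\Gamma)=(e,r)$. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\Gamma$.

The pair $U_\mu-\chi U^\#$ solves a Stokes problem whose force and divergence are smooth and compactly supported. After the divergence is removed with Bogovskiĭ's operator, regularity bounds this pair in $H^2\times H^1$.

We also use superapproximation [19]: for a discrete pair $Y$, the nodal interpolant of $\chi Y$ differs from $\chi Y$ by at most $Ch\|Y\|_X$. It follows that

$$
U_\mu-\chi Z=(U_\mu-\chi U^\#)+\chi\Pi_h^\#U^\#
$$

lies within $Ch$ of $X_h$.

For a discrete pair $Y=(v,q)$, integration by parts gives

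$$
\mathcal B(\chi Z,Y)=\mathcal B(Z,\chi Y)+\big(e,\,2(\nabla\chi\cdot\nabla)v+v\Delta\chi-q\nabla\chi\big)+(r,v\cdot\nabla\chi).
$$

The first term is $O(h\|Y\|_X)$ by Galerkin orthogonality and superapproximation. So are the others, because duality on the torus gives $\|e\|_{L^2}+\|r\|_{H^{-1}}\le Ch\|Z\|_X$. Therefore $\Pi_h(\chi Z)=O(h)$, and

$$
(1-\Pi_h)U_\mu=\chi Z+O(h)\quad\text{in }X .
$$

The same argument on the torus gives $Z=\chi Z+O(h)$ modulo constants. By (17) and Step 1,

$$
\langle D\mu,\nu\rangle=\mathcal B\big(Z(\mu\delta_\Gamma),Z(\nu\delta_\Gamma)\big)+O(h^{3/2})\|\mu\|_0\|\nu\|_0 .\tag{22}
$$

In particular $\|D\|=O(h)$.

**Step 4: the limit.** The argument is in the spirit of [1]. For $\epsilon>0$, choose an even $\vartheta\in C_c^\infty(\mathbb R^d\setminus2\pi\mathbb Z^d)$ with $0\le\vartheta\le1$. We require $\vartheta=1$ wherever $|\xi|\le1/\epsilon$ and $\operatorname{dist}(\xi,2\pi\mathbb Z^d)\ge\epsilon^{d+1}$.

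Multiply the Fourier coefficients of both forces in (22) by $\vartheta(h\xi)$. By (19) and (21), the discarded parts have $\|ZF\|_X^2\le Ch\epsilon$ for small $h$. The value of $h^{-1}\mathcal B$ thus changes by $O(\epsilon^{1/2})$. By (20), what remains is

$$
\sum_j\int_\Gamma e^{2\pi ij\cdot x/h}\,\nu(x)\cdot\Big[h\sum_\xi a_j(h\xi)\,\widehat{\mu\delta_\Gamma}(\xi)\,e^{i\xi\cdot x}\Big]dx,\qquad a_j=\vartheta(\cdot+2\pi j)\,m_j\,\vartheta .
$$

Each $a_j$ belongs to $C_c^\infty$, and only finitely many are nonzero. By Poisson summation, the bracket equals

$$
h^{1-d}\int_\Gamma\check a_j\Big(\frac{x-y}h\Big)\mu(y)\,dy+o(1).
$$

It converges uniformly on $\Gamma$ to

$$
\Big(\int_{n^\perp}\check a_j\Big)\mu(x)=\Big(\frac1{2\pi}\int_{\mathbb R} a_j(tn)\,dt\Big)\mu(x).
$$

By (G1) and (9), the terms with $j\ne0$ tend to zero. Letting $\epsilon\to0$ in the term $j=0$ completes the proof, by dominated convergence. ∎

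The negative sign means that a pressure jump drives a flux of order $h$ through the interface. This loss of mass is well known, and [11] reduces it by an additional constraint. Formula (18) gives its coefficient.

### 5.3 Selection of the pressure and first order error

**Theorem 3.** *Assume (G1), and let $h\to0$ with $h/H\to0$ and $H\le h^{1/2}$. Let $\varepsilon$ be positive semidefinite, possibly zero, and put $\mathcal L=\varepsilon-\mathcal K(n)$. Let $(u,p^*,\lambda^*)$ be the unique member of the family (16) with*

$$
\int_\Gamma n\cdot\mathcal L\lambda^*=0 .\tag{23}
$$

*Then the discrete problem is uniquely solvable for small $h$, and the following hold.*

(i) *$\lambda_H\to\lambda^*$ in $[L^2(\Gamma)]^d$, and $p_h\to p^*$ in $L^2(\Omega)/\mathbb R$.*

(ii) *For every $\varphi\in[C^\infty(\overline\Omega)]^d$, $\;h^{-1}(u_h-u,\varphi)\to(\mathcal H[\mathcal L\lambda^*],\varphi)$.*

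(iii) *There are smooth data, a compact set $\Omega_0\subset\Omega\setminus\Gamma$ and $c>0$ such that $\|u_h-u\|_{L^1(\Omega_0)}\ge ch$ for small $h$.*

*Proof.* By Lemma 4, $n\cdot\mathcal Ln>0$. Thus $\gamma_0=\langle\mathcal Ln,n\rangle$ is positive, and (23) selects exactly one solution.

Define $R$ as in Proposition 1. By Lemma 4, (4) and (5), we have $|R(\mu,\nu)|\le Ch\|\mu\|_0\|\nu\|_0$, and for smooth $\zeta,\zeta'$

$$
R(P\zeta,P\zeta')=-h\langle\mathcal L\zeta,\zeta'\rangle+o(h),\qquad\|S(\zeta-P\zeta)\|_0\le CH^{5/2}=o(h).\tag{24}
$$

In particular $\|SPn\|_0=o(h)$.

(i) Write $\mu\in[\Lambda_H]^d$ as $\mu=tPn+\mu_0$ with $\langle\mu_0,n\rangle=0$. Then

$$
\langle S\mu,\mu\rangle-R(\mu,\mu)\ge cH\|\mu_0\|_0^2+h(\gamma_0-o(1))t^2-Ch\big(|t|+\|\mu_0\|_0\big)\|\mu_0\|_0 .
$$

Since $h/H\to0$, this is at least $c'(H\|\mu_0\|_0^2+ht^2)$ for small $h$. Solvability follows.

Equations (12) and (14) hold with $\lambda=\lambda^*$. Write $\theta=\lambda_H-P\lambda^*=tPn+\theta_0$. Condition (23) says that $R(P\lambda^*,Pn)=o(h)$. Testing (14) with $\theta$ therefore gives

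$$
H\|\theta_0\|_0^2+ht^2\le o(h)\,|t|+Ch\|\theta_0\|_0 .
$$

Hence the left-hand side is at most $o(h)+Ch^2/H=o(h)$, and $\|\theta\|_0\to0$. Finally,

$$
(u_h,p_h)=\Pi_h\big((u,p^*)-U_{\lambda_H-\lambda^*}\big)\to(u,p^*)\quad\text{in }X .
$$

(ii) The symmetry of $\mathcal B$ gives

$$
(u_h-u,\varphi)=(e_f,\varphi)-\langle\lambda_H,e_\varphi\rangle-\langle\lambda_H-\lambda^*,S\zeta_\varphi\rangle .
$$

The first two terms are $o(h)$. By (12), (24) and part (i), the last pairing equals

$$
R(\lambda_H,P\zeta_\varphi)+o(h)=-h\langle\mathcal L\lambda^*,\zeta_\varphi\rangle+o(h).
$$

(iii) Choose a smooth scalar $\psi\not\equiv0$ with $\int_\Gamma\psi\,n\cdot\mathcal Ln=0$. Take $f=0$ and $g=-S(\psi n)$, so that $\lambda^*=\psi n$. Extend $-g$ to a smooth solenoidal field $v$ vanishing on $\partial\Omega$, and put $\varphi=-\Delta v$. Then $\zeta_\varphi=\lambda^*$ modulo $n$, and

$$
(\mathcal H[\mathcal L\lambda^*],\varphi)=\int_\Gamma\psi^2\,n\cdot\mathcal Ln>0 .
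$$

So $\mathcal H[\mathcal L\lambda^*]$ is a nonzero $L^2$ function. It has a nonzero pairing with some test function supported in $\Omega\setminus\Gamma$, and (ii) gives the claim. ∎

**Remark 2.** Take $\varepsilon=0$, and let $(u,p,\lambda)$ be any exact solution. Under the assumptions of Theorem 3, the FD pressure converges to $p+c\mathbf 1_\omega$ with

$$
c=-\frac{\int_\Gamma n\cdot\mathcal K(n)\lambda}{\int_\Gamma n\cdot\mathcal K(n)n}.
$$

The continuous problem leaves the pressure level inside $\omega$ free. The method fixes it by making the net first order leakage through $\Gamma$ vanish.

## 6 Conclusions

Used on its own, the augmented block is a discretization whose accuracy depends on its weight. For the Poisson problem, under the assumptions of Corollary 1(ii), the weight $h\kappa(n)$ makes one symmetric positive definite solve converge faster away from the interface than the saddle point solution, whenever $\lambda\not\equiv0$. A calibrated weight gives second order, up to a logarithm, for every smooth interface. For Taylor–Hood elements, leakage has the same sign as the error of a positive penalty, so the two cannot cancel for all data.

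The proofs require a uniform background grid and exact integration, and we report no numerical experiments. We have not treated locally refined grids, the exact first order coefficient at a fixed ratio $H/h$, or convergence rates in Theorem 3.

## Appendix A: Proof of Lemma 1

**The lattice Green's function.** Let $\mathcal G$ be the fundamental solution of $-\Delta$. Choose an even $\chi\in C_c^\infty((-\frac{3\pi}2,\frac{3\pi}2)^d)$ with $\sum_j\chi(\cdot+2\pi j)=1$, so that $\chi=1$ near $0$. Define $\rho\in L^2(\mathbb R^d)$ by

$$
\hat\rho=|\xi|^{-2}-\chi/\sigma .
$$

The symbol $\sigma$ is analytic, is positive outside $2\pi\mathbb Z^d$, and equals $|\xi|^2+O(|\xi|^4)$ near $0$. Hence $|\partial^\alpha\hat\rho|\le C_\alpha|\xi|^{-|\alpha|}(1+|\xi|)^{-2}$. For every $M$, the dyadic piece of $\partial^\alpha\rho$ at frequency $2^l$ is thus bounded by

$$
C\,2^{l(d+|\alpha|)}(1+2^l)^{-2}(1+2^l|z|)^{-M}.
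$$

Summing over $l\in\mathbb Z$, with $(1+2^l)^{-2}\le\min(1,2^{-3l/2})$, gives

$$
|\partial^\alpha\rho(z)|\le C_\alpha|z|^{-|\alpha|}\,b(|z|).\tag{A.1}
$$

Put $\Theta=\mathcal G-\rho$. It is even, and it is smooth because $\Delta\Theta$ has a compactly supported Fourier transform. For $|\alpha|\ge2$,

$$
|\partial^\alpha\Theta(z)|\le C_\alpha(1+|z|)^{2-d-|\alpha|}.\tag{A.2}
$$

Applying the stiffness stencil to $\Theta$ gives $\check\chi$, and $\check\chi(j)=\delta_{j0}$ on $\mathbb Z^d$. Let $I_x$ and $I_y$ denote $\mathcal Q_1$ interpolation on $\mathbb Z^d$ in $x$ and $y$. Then $I_xI_y\Theta(x-y)$ is a finite element fundamental solution on the unit grid.

**Proof of (a).** With $J=1-I$, define

$$
\mathcal D(x,y)=\mathcal G(x-y)-I_xI_y\Theta(x-y),\qquad k(x,y-x)=\rho(x-y)+(2J_x-J_xJ_y)\Theta(x-y).
$$

Since $1-I_xI_y=J_x+J_y-J_xJ_y$, we have

$$
2\mathcal D(x,y)=k(x,y-x)+k(y,x-y).\tag{A.3}
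$$

The function $(2J_x-J_xJ_y)\Theta(x-y)$ is continuous, and smooth on each product of two cells. Because $J$ annihilates affine functions, (A.2) shows that all its derivatives there, including the function itself, are $O((1+|x-y|)^{-d})$. Those containing a $y$-derivative are $O((1+|x-y|)^{-d-1})$. Together with (A.1), this proves (a).

**Proof of (b).** Fix $y$ in the compact set, and put

$$
U=\mathcal G(\cdot-y)-G(\cdot,y),\qquad U_h=\mathcal G(\cdot-y)-h^{2-d}\mathcal D(\cdot/h,y/h)-G_h(\cdot,y).
$$

By odd reflection of $G$, the function $U$ is harmonic in a fixed neighbourhood of $\overline\Omega$, with uniformly bounded derivatives. The function $U_h$ is piecewise $\mathcal Q_1$ and discretely harmonic. By (a), $U-U_h=O(h^2)$ on $\partial\Omega$.

The scaled stencil is a second order consistent approximation of $-\Delta$. It has zero row sum and nonpositive off-diagonal entries: $-\frac13$ for $d=2$, and $0,-\frac16,-\frac1{12}$ for $d=3$. The discrete maximum principle with a quadratic barrier gives $U-U_h=O(h^2)$ at the nodes, and hence everywhere. With (A.3), this is (b).

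**Proof of (c).** Continuity of $\tilde\kappa$ follows from (a) by dominated convergence, since $b$ is integrable on hyperplanes through $0$.

Let $k_j(z)$ be the Fourier coefficients of $k(\cdot,z)$. For fixed $z$, split $[0,1]^d$ into at most $2^d$ boxes on each of which $x+z$ stays in one cell. On each box, integrate by parts once in every variable with $j_i\ne0$. The derivative bounds above give

$$
|k_j(z)|+|z|\,|\nabla k_j(z)|\le C\varpi_j\,b(|z|).
$$

Integrating over $n^\perp$, and comparing two such planes by a rotation, yields $\|\kappa_j\|_{W^{1,\infty}}\le C\varpi_j$.

Finally, let $\mathcal D_j(z)$ be the Fourier coefficients of $x\mapsto\mathcal D(x,x+z)$. By (A.3),

$$
2\mathcal D_j(z)=k_j(z)+e^{2\pi ij\cdot z}k_j(-z).
$$

So $\kappa_j(n)=\int_{n^\perp}\mathcal D_j$ whenever $j=0$ or $j$ is parallel to $n$. On the other hand,

$$
\mathcal D_j(z)=\delta_{j0}\,\mathcal G(z)-\sum_{p\in\mathbb Z^d}\Theta(p)\int\phi(x)\phi(x+z-p)e^{-2\pi ij\cdot x}dx .
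$$

Outside $2\pi\mathbb Z^d$ we have $\sum_p\Theta(p)e^{-ip\cdot\xi}=1/\sigma(\xi)$ as distributions. Since $\mathcal D_j\in L^1+L^2$, its Fourier transform is a function, and therefore

$$
\widehat{\mathcal D}_j(\xi)=\delta_{j0}|\xi|^{-2}-\frac{\hat\phi(\xi)\hat\phi(\xi-2\pi j)}{\sigma(\xi)}.
$$

This function is bounded, because $\hat\phi=1+O(|\xi|^2)$ near $0$ and $\hat\phi$ has double zeros at the other points of $2\pi\mathbb Z^d$. It is continuous outside that lattice, and the series for $\sigma$ shows that it is $O(|\xi|^{-2})$ at infinity.

Apply Parseval's identity to $\mathcal D_j$ and a Gaussian with unit mass in the direction $n$. Let its width along $n^\perp$ tend to infinity, and then its width along $n$ tend to zero. Dominated convergence gives

$$
\int_{n^\perp}\mathcal D_j=\frac1{2\pi}\int_{\mathbb R}\widehat{\mathcal D}_j(tn)\,dt .
$$

For $j=0$ this is (6). For $n=\pm j/|j|$ the integrand is negative for almost every $t$, so $\kappa_j(n)<0$. ∎
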